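\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dips}{\hat d_{\rm IPS}}
\newcommand{\dlin}{\hat d_{\rm lin}}

\begin{document}

\title{Is the Learned Incremental Policy Positivity-free?\\ A Zero--One Law and Exact Regret Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed incremental propensity score policy can be evaluated without positivity. We ask what becomes of this advantage when the policy is learned by maximizing its estimated value over all log-linear odds multipliers. We suppose that the optimal rule is linear, and compare this learner with ordinary augmented inverse probability weighted (AIPW) search over linear rules. Under good overlap, the learned policy obeys a zero--one law. If the logit propensity is linear along the decision boundary, the two learners are asymptotically equivalent. Otherwise the empirical maximizer is finite with probability tending to one, although the population optimum is at infinity, and the limiting regret has a strictly larger mean than that of AIPW. When the inverse propensity weights have tail index $\alpha\in(1,2)$, we obtain a limit law driven by a stable process. The regret then exceeds that of AIPW by a factor of order at least $(\log n)^{2/(2\alpha-1)}$, however the norm of the coefficients is capped. When overlap fails only away from the boundary, AIPW keeps the rate $n^{-2/3}$ while the incremental learner can converge arbitrarily slowly.
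\end{abstract}

\section{Introduction}

Treatment rules are commonly learned by maximizing an estimate of their value. Regret guarantees for this approach usually require propensity scores bounded away from zero and one \citep{kitagawa2018,athey2021,luedtke2020}. To dispense with that requirement, \citet{zhao2024} search over \emph{incremental propensity score} (IPS) policies, which multiply the observed odds of treatment by a factor $\delta(x)$ \citep{kennedy2019}. When $\delta$ is bounded above and below, so are the weights needed to evaluate the policy.

Their guarantees concern bounded multipliers, whereas their experiments take $\delta=\exp(\beta^\top F)$, for a feature vector $F$, and leave $\beta$ unrestricted. This is natural, since a deterministic optimum can only be approached as $|\beta|\to\infty$. It also raises a question: \emph{what does this learner return?} The policy it selects may or may not still randomize, and may or may not still be protected against poor overlap.

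Several lines of work bear on the question. For deterministic rules under strict overlap, the cube root theory of \citet{kim1990} gives regret of order $n^{-2/3}$; see \citet{wang2018} and \citet{crippa2024}. \citet{horowitz1992}, \citet{crippa2024} and \citet{whitehouse2025} smooth a decision rule with a bandwidth or temperature set by the analyst. \citet{schindl2024} show that evaluating an incremental intervention becomes harder as the tilt grows. \citet{ma2020}, \citet{heiler2021} and \citet{avella2025} derive non-Gaussian limits for average and quantile effects under weak overlap. \citet{kallus2021}, \citet{jin2022} and \citet{liu2026} adapt policy learning to weak overlap by retargeting, pessimism and clipping. We know of no limit theory for a learner that selects its own temperature and carries the logit propensity as an offset. These two features drive our results.

We answer the question when the optimal rule is linear in $F$. The benchmark is AIPW search over linear rules, with the same data and nuisance estimates. The regrets compare as follows.
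\begin{center}\small
\begin{tabular}{lll}
\hline
Inverse propensity weights & AIPW over linear rules & IPS learner\\
\hline
Finite variance (Theorem~\ref{thm:gauss}) & $n^{-2/3}$ & $n^{-2/3}$, limit mean equal or larger\\
Tail index $\alpha\in(1,2)$ (Theorem~\ref{thm:stable}) & $O_p\{(n^{1-\alpha})^{2/(2\alpha-1)}\}$ & exact order $(n^{1-\alpha}\log n)^{2/(2\alpha-1)}$\\
Large only off the boundary (Theorem~\ref{thm:slow}) & $O_p(n^{-2/3})$ & can be arbitrarily slow\\
\hline
\end{tabular}
\end{center}
The middle column follows from standard arguments, and our contribution is the last one. One mechanism explains it. At temperature $T$, an IPS policy moves the decision threshold of a unit by $T$ times its logit propensity. The units with the largest weights therefore move farthest, and the learner can fit their noise at little cost in population value.

The most delicate result is a zero--one law for the selected temperature. In regular problems, an estimator of a parameter on a flat boundary lands on that boundary half of the time \citep{andrews1999}. Here the true temperature is zero, and the limit law puts mass either one or zero there. \citet{cattaneo2025} use the Cameron--Martin theorem to show that the maximizer of a shift-equivariant Gaussian field avoids coordinate hyperplanes. Our field is not shift-equivariant in the temperature, and the conclusion is false for some offsets. We apply Cameron--Martin shifts at every scale around the random maximizer and count their images, in the spirit of the multi-valued map arguments of statistical mechanics.

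Section~\ref{sec:frame} defines the learners and states the assumptions. Section~\ref{sec:local} reduces the problem to a neighborhood of the decision boundary. Section~\ref{sec:asym} contains the three theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Supplementary Material.

\section{Statistical Framework}\label{sec:frame}

We observe $n$ independent copies of $O=(X,A,Y)$, with $A\in\{0,1\}$, and write $P_n$ for their empirical measure. Let $\pi(x)=P(A=1\mid X=x)$, $\mu_a(x)=E[Y\mid X=x,A=a]$ and $\tau=\mu_1-\mu_0$. All IPS policies agree on units with $\pi\in\{0,1\}$, so we restrict attention to $0<\pi<1$, with no uniform bound. Put
\[
g=\logit\pi,\qquad w=\frac1{\pi(1-\pi)}=2+e^g+e^{-g},\qquad H=(A-\pi)w,\qquad \varepsilon=Y-\mu_A(X).
\]
The signed inverse propensity weight $H$ satisfies $1\le|H|\le w$, $E[|H|\mid X]=2$ and $E[H^2\mid X]=w$. The letters $c,C$ denote positive constants that do not depend on $n$.

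\subsection{Two Policy Learners}

For features $F\in\mathbb R^{p+1}$ that include an intercept, \citet{zhao2024} compare the classes
\[
\mathcal D_{\rm IPS}=\{d_\beta=\expit(g+\beta^\top F):\beta\in\mathbb R^{p+1}\},\qquad
\mathcal D_{\rm lin}=\{I\{\gamma^\top F>0\}:|\gamma|=1\}.
\]
Up to a term that does not depend on the policy, their efficient score for the value $V(d)=E[Y(1)d(X)+Y(0)\{1-d(X)\}]$ can be written as
\begin{equation}\label{eq:score}
\xi_d=(\tau+H\varepsilon)\,d+\tau H\,d(1-d).
\end{equation}
For a deterministic rule the last term vanishes, and \eqref{eq:score} is the AIPW score.

Let $\hat\xi_d$ be \eqref{eq:score} with $g,\mu_0,\mu_1$ replaced by cross-fitted estimates, including inside $d_\beta$, and let $\hat V(d)=P_n\hat\xi_d$. The learners $\dips=d_{\hat\beta}$ and $\dlin$ are any measurable choices that maximize $\hat V$ to within $1/n$ over their respective classes. On a given sample, every linear rule is a limit of IPS policies: lower its intercept slightly, then scale up its coefficients. Hence $\dips$ also maximizes $\hat V$ to within $1/n$ over $\mathcal D=\mathcal D_{\rm IPS}\cup\mathcal D_{\rm lin}$.

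\subsection{Assumptions}

We choose coordinates in which the optimal rule is $d^*=I\{S>0\}$. Thus $X=(S,U)$ and $F=(S,Z)$, where $S$ is scalar and $Z=z(U)\in\mathbb R^p$ has first coordinate $1$. On the decision boundary, write $g_0(u)=g(0,u)$ and $w_0(u)=w(0,u)$. Let $J=|Z|+|g_0(U)|\ge1$.

\begin{assumption}[Identification]\label{as:id}
The potential outcomes are integrable, $Y=Y(A)$, and $Y(a)$ is independent of $A$ given $X$.
\end{assumption}

\begin{assumption}[Regular linear boundary]\label{as:reg}
{\rm(i)} Given $U=u$, $S$ has a density $f(s\mid u)\le C$ that is continuous at $s=0$.
{\rm(ii)} For $s\ne0$, $0<\tau(s,u)/s\le C$, and $\tau(s,u)/s\to\dot\tau(u)>0$ as $s\to0$.
{\rm(iii)} $|g(s,u)-g_0(u)|\le C|s|$.
{\rm(iv)} $E[S^2+J^2]<\infty$, and $\int zz^\top d\nu$ is nonsingular, where $\nu(du)=f(0\mid u)P_U(du)$.
{\rm(v)} $E[|\varepsilon|^3\mid X,A]\le C$, and $v(s,u)=E[H^2\varepsilon^2\mid X=(s,u)]$ is positive and continuous at $s=0$.
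\end{assumption}

\begin{assumption}[Nuisance estimation]\label{as:nuis}
There is a fixed number of folds of comparable size. In each, $\|\hat g-g\|_\infty+\max_a\|\hat\mu_a-\mu_a\|_\infty=o_p(n^{-1/6})$.
\end{assumption}

Assumption~\ref{as:nuis} allows the true nuisance functions, so none of the effects below is caused by estimating them. The regret of a policy is
\[
R(d)=V(d^*)-V(d)=E[|\tau|\,|d-d^*|].
\]
Its infimum is zero over each of the two classes.

\begin{remark}
In practice one deploys $\expit(\hat g+\hat\beta^\top F)$. Its regret differs from $R(\dips)$ by a factor between $\exp(-\|\hat g-g\|_\infty)$ and $\exp(\|\hat g-g\|_\infty)$. All regret statements below therefore hold for it too.
\end{remark}

\section{Representation and Localization}\label{sec:local}

\subsection{Incremental Policies as Random Thresholds}

Let $L$ be a standard logistic variable independent of the data, with density $\lambda$. Write $P_L$ and $E_L$ for integration over $L$ alone. For $\theta=(b,T)\in\Theta=\mathbb R^p\times[0,\infty)$, set $|\theta|=\max(|b|,T)$ and
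\begin{equation}\label{eq:mix}
d_\theta(X)=P_L\{S+b^\top Z+T(g(X)+L)>0\}.
\end{equation}
If the \emph{temperature} $T$ is positive, this is the IPS policy with $\beta=(1,b)/T$. If $T=0$ it is a linear rule, and $\theta=0$ gives $d^*$. Define
\[
Q(b,t)=\frac12\int E_L\{b^\top z+t(g_0+L)\}^2\,\dot\tau\,d\nu .
\]

\begin{proposition}[Regret expansion]\label{prop:regret}
Under Assumptions~\ref{as:id} and~\ref{as:reg}:
{\rm(i)} $Q$ is positive definite and $R(d_\theta)=Q(\theta)+o(|\theta|^2)$ as $\theta\to0$;
{\rm(ii)} a sequence in $\mathcal D$ whose regret tends to zero is eventually of the form $d_\theta$, with $\theta\to0$;
{\rm(iii)} $R(d_\beta)\ge c/(1+|\beta|^2)$ for all $\beta$.
\end{proposition}

\subsection{The Empirical Objective near the Boundary}

Let $r_n\to0$ with $r_n\ge n^{-1/3}$ for large $n$. Put $a_n=nr_n^2$, $B(r)=\{|S|\le rJ\}$, and
\[
W_n(\theta)=r_n^{-2}P_n[H\varepsilon\,(d_{r_n\theta}-d^*)].
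\]
We use the two conditions
\begin{align}
E[(1+S^2)(w\wedge a_n);B(r)]&\le Cnr_n^3\,r\quad\text{for all }r>0,\label{eq:M1}\\
E[S^2(w\wedge a_n);B(Mr_n)]&=o(nr_n^4)\quad\text{for each }M>0.\label{eq:M2}
\end{align}

\begin{proposition}[Localization]\label{prop:local}
Let Assumptions~\ref{as:id}--\ref{as:nuis} hold.
\begin{enumerate}
\item[\rm(i)] Both regrets tend to zero in probability. With probability tending to one, $\dips=d_{\hat\theta}$ for some $\hat\theta=(\hat b,\hat T)$, and $\dlin=d_{(\hat b_{\rm lin},0)}$.
\item[\rm(ii)] Under \eqref{eq:M1}, $\hat\theta=O_p(r_n)$ and $\hat b_{\rm lin}=O_p(r_n)$. For $\hat b_{\rm lin}$, it suffices that \eqref{eq:M1} hold for small $r$ with $|Z|$ in place of $J$.
\item[\rm(iii)] Under \eqref{eq:M1} and \eqref{eq:M2}, uniformly on compact subsets of $\Theta$,
\[
r_n^{-2}\{\hat V(d_{r_n\theta})-\hat V(d^*)\}=W_n(\theta)-Q(\theta)+o_p(1).
\]
\end{enumerate}
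Assumption~\ref{as:reg}{\rm(iii)} is not needed for part {\rm(i)}, nor for the claims about linear rules in either proposition.
\end{proposition}

\section{Asymptotic Analysis of the Learned Policy}\label{sec:asym}

\subsection{Good Overlap: A Zero--One Law}

Let $\rho(du)=v(0,u)\nu(du)$. Let $W$ be Gaussian white noise on $L_2(ds\,d\rho)$, so that $E[W(\phi)W(\phi')]=\langle\phi,\phi'\rangle$. For $\theta=(b,t)\in\Theta$, define
\[
\psi_\theta(s,u)=P_L\{s+b^\top z+t(g_0+L)>0\}-I\{s>0\},\qquad G(\theta)=W(\psi_\theta)-Q(\theta).
\]
We call $g_0$ \emph{linear} if $g_0=\gamma_0^\top z$ holds $\nu$-almost everywhere for some vector $\gamma_0$.

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{as:id}--\ref{as:nuis} hold, and suppose $(1+s^2)w(s,u)f(s\mid u)\le\bar w(u)$ with $E[J\bar w(U)]<\infty$. Almost surely, $G$ has a unique maximizer $\theta^\circ=(b^\circ,t^\circ)$, and $G(\cdot,0)$ has a unique maximizer $b^\bullet$. Moreover,
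\[
n^{1/3}(\hat\theta,\hat b_{\rm lin})\rightsquigarrow(\theta^\circ,b^\bullet),\qquad
n^{2/3}\big(R(\dips),R(\dlin)\big)\rightsquigarrow\big(Q(\theta^\circ),Q(b^\bullet,0)\big).
\]
\begin{enumerate}
\item[\rm(i)] If $g_0$ is linear, then $\theta^\circ=(b^\bullet,0)$ almost surely. Thus $n^{-1/3}|\hat\beta|\to\infty$ in probability and $R(\dips)-R(\dlin)=o_p(n^{-2/3})$.
\item[\rm(ii)] If $g_0$ is not linear, then $t^\circ>0$ almost surely. The supremum of $\hat V(d_\beta)$ is attained with probability tending to one, $n^{-1/3}|\hat\beta|\rightsquigarrow1/t^\circ$, and
\[
E[Q(\theta^\circ)]-E[Q(b^\bullet,0)]=\tfrac13E[G(\theta^\circ)-G(b^\bullet,0)]>0.
\]
\end{enumerate}
\end{theorem}

The envelope condition holds under strict overlap with bounded features, and also for Gaussian designs with a logistic propensity. Any nonlinearity of $g_0$, however small, changes $P(t^\circ=0)$ from one to zero. In case (ii) the learned policy randomizes mainly in a band of width $n^{-1/3}$ around the boundary, and doing so raises the mean of the limiting regret.

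\subsection{Weak Overlap: A Logarithmic Loss}

Suppose now that, for some $\kappa>0$ and $\alpha\in(1,2)$,
\begin{equation}\label{eq:tail}
\nu(w_0>y)\sim\kappa y^{1-\alpha}\qquad(y\to\infty).
\end{equation}
This is a boundary version of the tail condition of \citet{ma2020}. The extreme propensities may lie near zero, near one, or both.

Let $(t_j,y_j,\varepsilon_j)$ be a Poisson process on $(0,\infty)^2\times\mathbb R$ with intensity $dt\times\kappa(\alpha-1)y^{-\alpha-1}dy\times P_\varepsilon$, and set
\[
\mathcal L_\eta(t)=-\sum_{t_j\le t,\ y_j>\eta}y_j\varepsilon_j,\qquad \mathcal L=\lim_{\eta\downarrow0}\mathcal L_\eta .
\]
Since $E\varepsilon=0$ and $\alpha<2$, Doob's inequality shows that the limit exists locally uniformly in probability. It is a centered, strictly $\alpha$-stable L\'evy process. Put $\bar{\mathcal L}(t)=\max\{\mathcal L(t),\mathcal L(t-)\}$, with $\bar{\mathcal L}(0)=0$. Let $b^\star$ minimize $Q(\cdot,1)$, and let $q=Q(b^\star,1)>0$.

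\begin{theorem}\label{thm:stable}
Let Assumptions~\ref{as:id}--\ref{as:nuis} and \eqref{eq:tail} hold. Suppose that $F$ is bounded, $\varepsilon$ is independent of $(X,A)$, $\inf_uf(0\mid u)>0$, and $\sup_u|f(s\mid u)-f(0\mid u)|\to0$ as $s\to0$. Set
\[
\ell_n=\frac{\log n}{2\alpha-1},\qquad r_n=(\ell_n\,n^{1-\alpha})^{1/(2\alpha-1)}.
\]
\begin{enumerate}
\item[\rm(i)] Almost surely, $\bar{\mathcal L}(t)-qt^2$ has a unique maximizer $t^\star$ on $[0,\infty)$, and $t^\star>0$. Moreover,
\[
\hat\theta/r_n\rightsquigarrow t^\star(b^\star,1),\qquad R(\dips)/r_n^2\rightsquigarrow q\,(t^\star)^2 .
\]
\item[\rm(ii)] $R(\dlin)=O_p(n^{-2(\alpha-1)/(2\alpha-1)})$, and therefore
\[
R(\dlin)/R(\dips)=O_p\{(\log n)^{-2/(2\alpha-1)}\}.
\]
\item[\rm(iii)] The last bound also holds if $\hat\beta$ maximizes $\hat V(d_\beta)$ over $|\beta|\le\Lambda_n$, for any deterministic radii $\Lambda_n$.
\end{enumerate}
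\end{theorem}

The units that dominate the noise have $|g|\approx\ell_n$. A temperature $T$ moves their thresholds by about $T\ell_n$, at a population cost of order $T^2$. A linear rule pays order $T^2\ell_n^2$ for the same displacement. The temperature is thus much the cheapest way to fit the noise, and the limit is one-dimensional whatever the number of features.

\subsection{Violations away from the Boundary}

By Proposition~\ref{prop:local}(ii), the rate of the linear learner depends only on overlap near the decision boundary. The IPS learner has no such protection.

\begin{theorem}\label{thm:slow}
Let $c_n\to0$. There is a distribution satisfying Assumption~\ref{as:id}, with bounded outcomes, $S\sim{\rm Uniform}(-1,1)$, $F=(S,1)$, $\tau=S$, $0<\pi\le1/2$, and $\pi=1/2$ on $\{S\le1/2\}$, such that the learners using the true nuisance functions satisfy
\[
R(\dlin)=O_p(n^{-2/3}),\qquad R(\dips)=o_p(1),\qquad \limsup_{n\to\infty}P\{R(\dips)>c_n\}\ge\frac1{4e}.
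\]
\end{theorem}

\section{Examples}\label{sec:ex}

\noindent{\bf A logistic propensity.} Section G.1 of \citet{zhao2024} reports similar performance for the two classes under sufficient overlap. In that design, take $S=3-5X_1+2X_2-3X_3+X_4$, $U=(X_1,X_2,X_3)$ and $Z=(1,U)$. Then $\tau=25S$, $g$ is linear, and $S$ is conditionally normal. The distributional conditions of Theorem~\ref{thm:gauss} hold with $\bar w(u)=Ce^{C|u|}$. With the true nuisance functions, the two regrets therefore agree to first order, in line with their observation. We do not verify Assumption~\ref{as:nuis} for their random forests.

\medskip
\noindent{\bf A linear probability model.} Let $S\sim{\rm Uniform}(-1,1)$, $U\sim{\rm Uniform}(0,1)$ and $\varepsilon\sim\mathcal N(0,1)$ be independent, with $Z=(1,U)$ and $Y(a)=aS+\varepsilon$. If $\pi=(1+U)/3$, overlap is strict but $g_0$ is not linear, so Theorem~\ref{thm:gauss}(ii) applies.

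\medskip
\noindent{\bf Rare treatment.} In the same model, take $\pi=U^2/2$. Then \eqref{eq:tail} holds with $\alpha=3/2$. AIPW search has regret $O_p(n^{-1/2})$, whereas the IPS learner has regret of exact order $n^{-1/2}\log n$. No cap on $|\beta|$ restores the root-$n$ rate.

\section{Discussion}\label{sec:disc}

Bounded weights for each policy do not protect a learner that searches over the whole IPS class. The slow rates in Theorems~\ref{thm:stable} and~\ref{thm:slow} can be avoided by changing the objective. Following \citet{kallus2021}, divide the true AIPW score by $w$ and maximize over linear rules. In both settings the weighted score has a bounded conditional second moment, and its conditional mean $\tau/w$ satisfies Assumption~\ref{as:reg}(ii). The proof of Proposition~\ref{prop:local}(ii) then gives regret $O_p(n^{-2/3})$.

Our results concern global maximization when a linear rule is optimal. A known treatment price $k(X)$, such as a fixed multiplier for a budget, is covered by imposing the assumptions on $Y-k(X)A$. Estimated hard constraints are not covered, so the results do not contradict the fairness experiments of \citet{zhao2024}. If no linear rule is optimal, the offset may carry useful information, and the IPS class may be better in the population. Limit theory for those two cases is left open.

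\begin{thebibliography}{99}\small
\bibitem[Andrews(1999)]{andrews1999} D.~W.~K. Andrews. Estimation when a parameter is on a boundary. \emph{Econometrica}, 67, 1999.
\bibitem[Athey and Wager(2021)]{athey2021} S.~Athey and S.~Wager. Policy learning with observational data. \emph{Econometrica}, 89, 2021.
\bibitem[Avella-Medina et~al.(2025)]{avella2025} M.~Avella-Medina, R.~Davis, and G.~Samorodnitsky. Estimating quantile treatments without strict overlap. arXiv:2506.18215, 2025.
\bibitem[Cattaneo et~al.(2025)]{cattaneo2025} M.~D. Cattaneo, G.~F. Cox, M.~Jansson, and K.~Nagasawa. Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265, 2025.
\bibitem[Crippa(2024)]{crippa2024} F.~Crippa. Regret analysis in threshold policy design. arXiv:2404.11767, 2024.
\bibitem[Groeneboom(2011)]{groeneboom2011} P.~Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. \emph{Electronic Journal of Probability}, 16, 2011.
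\bibitem[Heiler and Kazak(2021)]{heiler2021} P.~Heiler and E.~Kazak. Valid inference for treatment effect parameters under irregular identification and many extreme propensity scores. \emph{Journal of Econometrics}, 222, 2021.
\bibitem[Horowitz(1992)]{horowitz1992} J.~L. Horowitz. A smoothed maximum score estimator for the binary response model. \emph{Econometrica}, 60, 1992.
\bibitem[Jin et~al.(2022)]{jin2022} Y.~Jin, Z.~Ren, Z.~Yang, and Z.~Wang. Policy learning ``without'' overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.
\bibitem[Kallus(2021)]{kallus2021} N.~Kallus. More efficient policy learning via optimal retargeting. \emph{Journal of the American Statistical Association}, 116, 2021.
\bibitem[Kennedy(2019)]{kennedy2019} E.~H. Kennedy. Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association}, 114, 2019.
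\bibitem[Kim and Pollard(1990)]{kim1990} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18, 1990.
\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018} T.~Kitagawa and A.~Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86, 2018.
\bibitem[Liu et~al.(2026)]{liu2026} J.~Liu, H.~Qin, J.~Liu, M.~C. Chou, and J.-S. Pang. Offline policy learning with weight clipping and Heaviside composite optimization. arXiv:2601.12117, 2026.
\bibitem[Luedtke and Chambaz(2020)]{luedtke2020} A.~Luedtke and A.~Chambaz. Performance guarantees for policy learning. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56, 2020.
\bibitem[Ma and Wang(2020)]{ma2020} X.~Ma and J.~Wang. Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association}, 115, 2020.
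\bibitem[Pimentel(2014)]{pimentel2014} L.~P.~R. Pimentel. On the location of the maximum of a continuous stochastic process. \emph{Journal of Applied Probability}, 51, 2014.
\bibitem[Schindl et~al.(2024)]{schindl2024} K.~Schindl, S.~Shen, and E.~H. Kennedy. Incremental effects for continuous exposures. arXiv:2409.11967, 2024.
\bibitem[van~der Vaart(1998)]{vdv1998} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Wang et~al.(2018)]{wang2018} L.~Wang, Y.~Zhou, R.~Song, and B.~Sherwood. Quantile-optimal treatment regimes. \emph{Journal of the American Statistical Association}, 113, 2018.
\bibitem[Whitehouse et~al.(2025)]{whitehouse2025} J.~Whitehouse, Q.~Chen, M.~Austern, and V.~Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, 2025.
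\bibitem[Zhao et~al.(2023)]{zhao2024} P.~Zhao, A.~Chambaz, J.~Josse, and S.~Yang. Positivity-free policy learning with observational data. arXiv:2310.06969, 2023.
\end{thebibliography}

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proof of Proposition~\ref{prop:regret}}

Every $d\in\mathcal D$ equals $P_L\{\gamma^\top F+T(g+L)>0\}$ for some nonzero $(\gamma,T)$ with $T\ge0$. Put
\[
\Delta_{d,l}=I\{\gamma^\top F+T(g+l)>0\}-I\{S>0\}.
\]
Then $d-d^*=E_L\Delta_{d,L}$ and $|d-d^*|=E_L|\Delta_{d,L}|$. If $\Delta_{d_\theta,l}\ne0$, then $|S|\le|\theta|(J+C|S|+|l|)$. So there is $r_0>0$ such that, for $|\theta|\le r_0$,
\begin{equation}\label{eq:band}
\Delta_{d_\theta,l}\ne0\quad\Longrightarrow\quad |S|\le2|\theta|(J+|l|)\le2|\theta|(1+|l|)J.
\end{equation}
For linear rules we have $|S|\le|b||Z|$ instead, and no condition on $g$ is used.

(i) Let $r\to0$ and $\theta_r\to\theta=(b,t)$. Substituting $S=rs$ gives
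\[
r^{-2}R(d_{r\theta_r})=E\int\frac{|\tau(rs,U)|}{r}\,|\Delta_{d_{r\theta_r},L}(rs,U)|\,f(rs\mid U)\,ds .
\]
By \eqref{eq:band}, the integrand is dominated by $C|s|I\{|s|\le C(J+|L|)\}$, which is integrable. Since $\int|s|\,|I\{s+y>0\}-I\{s>0\}|\,ds=y^2/2$, the limit is $Q(\theta)$. Compactness of $\{|\theta|=1\}$ gives the expansion. Positive definiteness follows from Assumption~\ref{as:reg}(iv) and
\[
2Q(b,t)=\int\{(b^\top z+tg_0)^2+t^2\operatorname{Var}(L)\}\dot\tau\,d\nu .
\]

(ii) Normalize the parameters of the sequence to unit length, and let $(\gamma,T)$ be a limit point, with $\gamma=(\gamma_S,\gamma_Z)$. Since $\tau\ne0$ almost surely, Fatou's lemma gives $S\{\gamma^\top F+T(g+L)\}\ge0$ almost surely. As $L$ has full support, $T=0$. Wherever $f(0\mid u)>0$, the conditional density of $S$ is positive on both sides of zero, which forces $\gamma_Z^\top z=0$ $\nu$-almost everywhere. Hence $\gamma_Z=0$ and $\gamma_S=1$. Dividing the parameters by their first coordinate proves the claim.

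(iii) If $d_\beta=d_\theta$ with $\theta$ near zero, part (i) gives $R(d_\beta)\ge cT^2\ge c/|\beta|^2$. For all other $\beta$, part (ii) bounds the regret away from zero. \qed

\section{Proof of Proposition~\ref{prop:local}}

The functions $\Delta_{d,l}$ are indicators of halfspaces in $(F,g)$, minus a fixed function. For any fixed function $K(O)$, the products $K\Delta_{d,l}$ therefore form a VC-subgraph class with envelope $|K|$ and index bounded in terms of $p$. Theorem 2.14.1 of \citet{vdvw1996} gives
\begin{equation}\label{eq:vc}
E\sup_{d,l}|(P_n-P)K\Delta_{d,l}|\le C(EK^2/n)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:max}
If $|K|\le m(X)|H|(1+|\varepsilon|)$, then for every $a>0$,
\[
E\sup_{d,l}|(P_n-P)K\Delta_{d,l}|\le C\{E[m^2(w\wedge a)]/n\}^{1/2}+Ca^{-1}E[m(w\wedge a)].
\]
The second term can be omitted if $K=0$ on $\{|H|>a\}$.
\end{lemma}

\begin{proof}
We have $E[H^2;|H|\le a\mid X]\le2(w\wedge a)$ and $E[|H|;|H|>a\mid X]\le2I\{w>a\}\le2(w\wedge a)/a$. Apply \eqref{eq:vc} to $KI\{|H|\le a\}$, and bound the rest by $2E[|K|;|H|>a]$.
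\end{proof}

The next lemma writes the estimated score as a mixture over the same halfspaces.

\begin{lemma}\label{lem:score}
Fix nuisance estimates whose uniform errors are at most $\bar\omega\le1$, and put $\zeta_d=\hat\xi_d-\hat\xi_{d^*}-H\varepsilon(d-d^*)$. There are functions $K_l(O)$, not depending on $d$, such that for all $d\in\mathcal D$,
\begin{gather*}
\zeta_d=\int K_l\Delta_{d,l}\,\lambda(l)\,dl,\qquad |K_l|\le C(\bar\omega+|S|)|H|(1+|\varepsilon|),\\
|E[\zeta_d\mid X]-\tau(d-d^*)|\le C\bar\omega^2(1+|S|)|d-d^*|.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\omega=\hat g-g$ and $\hat\Gamma=\hat\tau+\hat H(Y-\hat\mu_A)$. Recall that $\lambda=\expit\cdot(1-\expit)$. For every $y$,
\[
\expit(y+\omega)=\int I\{y+l>0\}\lambda(l-\omega)\,dl,\qquad
\lambda(y+\omega)=-\int I\{y+l>0\}\lambda'(l-\omega)\,dl .
\]
Since $\int\lambda=1$ and $\int\lambda'=0$, the representation holds for both policy classes with
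\[
K_l=\{\hat\Gamma\lambda(l-\omega)-\hat\tau\hat H\lambda'(l-\omega)\}/\lambda(l)-H\varepsilon .
\]
The ratios $\lambda(l-\omega)/\lambda(l)$ and $\hat H/H$ lie in $[e^{-\bar\omega},e^{\bar\omega}]$. Also $|\lambda'|\le\lambda$, $|H|\ge1$ and $|\hat\tau|\le C|S|+2\bar\omega$. These facts give the bound on $K_l$.

Direct calculation gives $E[\hat\Gamma\mid X]=\tau+O(\bar\omega^2)$ and
\[
E[\hat H\mid X]=\{1+\pi(e^\omega-1)\}(e^{-\omega}-1)=-\omega+O(\bar\omega^2).
\]
Let $\tilde d$ be $d$ with $\hat g$ in place of $g$. Taylor's theorem gives
\[
\tilde d=d+\{\omega+O(\bar\omega^2)\}d(1-d),\qquad \tilde d(1-\tilde d)=\{1+O(\bar\omega)\}d(1-d).
\]
Substitute these into $\hat\xi_d-\hat\xi_{d^*}=\hat\Gamma(\tilde d-d^*)+\hat\tau\hat H\tilde d(1-\tilde d)$ and take conditional means. The two terms $\pm\tau\omega d(1-d)$ cancel, and $d(1-d)\le|d-d^*|$ finishes the proof.
\end{proof}

Choose a deterministic $\bar\omega_n=o(n^{-1/6})$ that bounds all nuisance errors with probability tending to one. Whenever a fitted set of nuisance functions violates this bound, replace it by the truth. This changes $\hat V$ only on an event of vanishing probability. We apply the lemmas within each fold, conditionally on its training data, and add the results.

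(i) Let $D_n(d)=\hat V(d)-\hat V(d^*)+R(d)$. Apply Lemma~\ref{lem:max} to $K_l+H\varepsilon$, with $m=C(1+|S|)$, and integrate over $l$. This gives
\[
E\sup_{d\in\mathcal D}|D_n(d)|\le C(a/n)^{1/2}+CE[(1+|S|)(w\wedge a)/a]+C\bar\omega_n^2 .
\]
The bound tends to zero as $n\to\infty$ and then $a\to\infty$. Each learner satisfies $R(\hat d)\le D_n(\hat d)+1/n$, so both regrets tend to zero. Proposition~\ref{prop:regret}(ii) gives the parametrization, with $\hat\theta\to0$ and $\hat b_{\rm lin}\to0$ in probability.

(ii) For $|\theta|\le r\le r_0$, \eqref{eq:band} lets us multiply $m$ by the indicator of $B\{2r(1+|l|)\}$. It also gives $E[(1+|S|)|d_\theta-d^*|]\le Cr$. Taking $a=a_n$ and using \eqref{eq:M1}, we obtain for $r_n\le r\le r_0$
\[
E\sup_{|\theta|\le r}|D_n(d_\theta)|\le C(r_n^3r)^{1/2}+Cr_nr+C\bar\omega_n^2r\le Cr_nr .
\]
Decrease $r_0$ so that $R(d_\theta)\ge c|\theta|^2$ for $|\theta|\le r_0$. By Markov's inequality, a shell $\{2^{j-1}r_n<|\theta|\le2^jr_n\}$ inside this region contains $\hat\theta$ with probability at most $C2^{-j}$. Summing over large $j$ and using part (i) proves $\hat\theta=O_p(r_n)$. For linear rules, the same argument uses only the band $\{|S|\le r|Z|\}$.

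(iii) Fix $M$ and $l$, and apply Lemma~\ref{lem:max} to $K_l$, with $a=a_n$ and
\[
m=C(\bar\omega_n+|S|)\,I_{B\{2Mr_n(1+|l|)\}} .
\]
Conditions \eqref{eq:M1} and \eqref{eq:M2} give $E[m^2(w\wedge a_n)]=o(nr_n^4)$. The Cauchy--Schwarz inequality then gives $E[m(w\wedge a_n)]=o(nr_n^4)$. The bound in the lemma is therefore $o(r_n^2)$, and it is at most $Cr_n^2(1+|l|)$. By dominated convergence in $l$, the centered averages of $\zeta_{d_\theta}$ are $o_p(r_n^2)$ uniformly over $|\theta|\le Mr_n$.

Their means are $-R(d_\theta)+O(\bar\omega_n^2r_n)$, and $\bar\omega_n^2=o(r_n)$. Proposition~\ref{prop:regret}(i) completes the proof. \qed

\section{Proof of Theorem~\ref{thm:gauss}}

Norms and inner products in this section refer to $ds\,d\rho$. The measures $\rho$ and $\nu$ are equivalent. Since $v\le Cw$, we have $\int J\,d\rho<\infty$.

\subsection{The weak limit}

Take $r_n=n^{-1/3}$. The left side of \eqref{eq:M1} is at most $2rE[J\bar w]$. The left side of \eqref{eq:M2} is at most $2Mr_nE[J\bar w\min(1,M^2r_n^2J^2)]=o(r_n)$. So Proposition~\ref{prop:local} applies.

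Write $W_n(\theta)=n^{-1/2}\sum_if_{n,\theta}(O_i)$, where $f_{n,\theta}=r_n^{-1/2}H\varepsilon(d_{r_n\theta}-d^*)$ is centered. Substitute $S=r_ns$ and dominate using $\bar w$ and \eqref{eq:band}. This gives
\[
E[f_{n,\theta_n}f_{n,\theta_n'}]\to\langle\psi_\theta,\psi_{\theta'}\rangle\quad\text{whenever }(\theta_n,\theta_n')\to(\theta,\theta').
\]
The covariances thus converge uniformly on compact sets. Their limit is continuous, because
\begin{equation}\label{eq:holder}
\|\psi_\theta-\psi_{\theta'}\|_2^2\le\|\psi_\theta-\psi_{\theta'}\|_1\le C|\theta-\theta'|.
\end{equation}

The classes $\{f_{n,\theta}:|\theta|\le M\}$ are VC-subgraph with bounded index. They have envelopes
\[
\bar f_n=r_n^{-1/2}|H\varepsilon|\,P_L\{|S|\le2Mr_n(J+|L|)\},\qquad E\bar f_n^2=O(1).
\]
The event $\bar f_n>\eta\sqrt n$ requires $|H\varepsilon|>\eta n^{1/3}$. Assumption~\ref{as:reg}(v) gives $E[H^2\varepsilon^2;|H\varepsilon|>y\mid X]\le Cw\min(1,w/y)$. The same substitution and dominated convergence now give $E[\bar f_n^2;\bar f_n>\eta\sqrt n]\to0$ for each $\eta>0$. These are the covariance, equicontinuity, entropy and Lindeberg conditions of Theorem 19.28 of \citet{vdv1998}. Hence $W_n\rightsquigarrow W(\psi_\cdot)$ uniformly on compact sets.

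By \eqref{eq:holder}, the limit has continuous paths and square-integrable suprema on compact sets. It is self-similar: $W(\psi_{a\,\cdot})$ has the law of $\sqrt a\,W(\psi_\cdot)$. Summing over dyadic shells shows that $\sup_\theta|W(\psi_\theta)|/(1+|\theta|)$ is square integrable. So for each $x>0$, the process $W(\psi_\theta)-xQ(\theta)$ tends to $-\infty$ and has an integrable maximum.

Distinct parameters give distinct $\psi_\theta$. Indeed, $\psi_\theta(\cdot,u)$ determines the law of $b^\top z+t(g_0+L)$, whose variance determines $t$ and whose mean then determines $b^\top z$. A continuous Gaussian process on a $\sigma$-compact metric space with nondegenerate increments almost surely has at most one maximizer \citep[Lemma 2.6]{kim1990}. Thus $\theta^\circ$ and $b^\bullet$ are well defined.

Apply the argmax theorem \citep[Theorem 3.2.2]{vdvw1996} to the sum of the two objectives on $\Theta\times\mathbb R^p$. This gives the joint limit of the parameters, and Proposition~\ref{prop:regret}(i) gives that of the regrets.

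\subsection{Linear offsets and the mean regret}

Suppose $g_0=\gamma_0^\top z$, and let $e_1$ be the first basis vector of $\mathbb R^p$. Then $g_0+L=(\gamma_0+Le_1)^\top z$. Both $\psi_{(b,t)}$ and $Q(b,t)$ are therefore averages of their values at $(b+t(\gamma_0+Le_1),0)$. For each $(b,t)$, almost surely,
\[
G(b,t)=E_L\,G(b+t(\gamma_0+Le_1),0)\le G(b^\bullet,0).
\]
By continuity the inequality holds for all $(b,t)$ at once, so $\theta^\circ=(b^\bullet,0)$. Since $|\hat\beta|=\{1+o_p(1)\}/\hat T$, part (i) follows.

For any offset, let $\Psi(x)=E\max_\theta\{W(\psi_\theta)-xQ(\theta)\}$. Self-similarity gives $\Psi(x)=x^{-1/3}\Psi(1)$. Evaluating at $\theta^\circ$ gives $\Psi(x)\ge\Psi(1)-(x-1)EQ(\theta^\circ)$ for all $x>0$. Hence $EQ(\theta^\circ)=-\Psi'(1)$. The same argument applies on $\{t=0\}$, so
\begin{equation}\label{eq:third}
EQ(\theta^\circ)=\tfrac13EG(\theta^\circ),\qquad EQ(b^\bullet,0)=\tfrac13EG(b^\bullet,0).
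\end{equation}
For Brownian motion minus a parabola, this identity is due to \citet{groeneboom2011}. The device of perturbing the drift appears in \citet{pimentel2014}.

\subsection{Nonlinear offsets}

Suppose $g_0$ is not linear, and let $D=G(\theta^\circ)-G(b^\bullet,0)\ge0$. We prove that $P(D=0)=0$. The first step finds a perturbation that favors one positive temperature and no linear rule.

\begin{lemma}\label{lem:h}
There are $t_0>0$ and a bounded function $h(s,u)$, supported on $|s|\le1$ and of uniformly bounded variation in $s$, such that $\langle h,\psi_{(b,0)}\rangle\le0$ for all $b$ and $\langle h,\psi_{(0,t_0)}\rangle=1$.
\end{lemma}

\begin{proof}
Let $\rho_0$ be the restriction of $\rho$ to $\{J\le J_0\}$. Choose $J_0$ so large that $\int zz^\top d\rho_0$ is nonsingular and $g_0$ is not linear $\rho_0$-almost everywhere. Let $\tilde g$ be the residual from projecting $g_0$ on $z$ in $L_2(\rho_0)$. Define
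\[
h(s,u)=I\{J\le J_0\}\big[\tilde g(u)I\{|s|\le1\}+C_0\sgn(s)I\{1/2<|s|\le1\}\big].
\]
On $\{J\le J_0\}$, the integral of $h(\cdot,u)$ against $I\{s+y>0\}-I\{s>0\}$ is
\[
\Upsilon(u,y)=\tilde g(u)\sgn(y)(|y|\wedge1)-C_0\{(|y|\wedge1)-1/2\}_+ .
\]

Let $\|b\|_*$ be the $\rho_0$-essential supremum of $|b^\top z|$, which is a norm. If $\|b\|_*\le1$, the first term of $\Upsilon(u,b^\top z)$ integrates to zero by orthogonality, so $\langle h,\psi_{(b,0)}\rangle\le0$. The function $b\mapsto\int\{(|b^\top z|\wedge1)-1/2\}_+d\rho_0$ is continuous, positive on $\{\|b\|_*=1\}$, and nondecreasing along rays. It is therefore at least some $c_0>0$ whenever $\|b\|_*\ge1$. Taking $C_0=\int|\tilde g|\,d\rho_0/c_0$ handles these $b$ as well.

Finally $|\Upsilon(u,y)|\le C|y|$, so dominated convergence gives, as $t\downarrow0$,
\[
t^{-1}\langle h,\psi_{(0,t)}\rangle=\int t^{-1}E_L\Upsilon(u,t(g_0+L))\,d\rho_0\to\int\tilde g^2d\rho_0>0.
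\]
Choose a small $t_0$ and rescale $h$.
\end{proof}

For a function $\phi$, put $\phi^{b,k}(s,u)=2^k\phi(4^k(s+b^\top z),u)$. The map $\phi\mapsto\phi^{b,k}$ is an isometry of $L_2$, and
\begin{equation}\label{eq:zoom}
\psi_{(b,0)+4^{-k}\theta}-\psi_{(b,0)}=2^{-k}\psi_\theta^{b,k}.
\end{equation}
We measure the noise at location $b$ and scale $4^{-k}$ by
\[
N_k(b)=|W(h^{b,k})|+2^k|G(b,4^{-k}t_0)-G(b,0)|.
\]

\begin{lemma}\label{lem:scales}
Each $N_k$ has a continuous version. Almost surely, there is no $b$ for which $N_k(b)\to\infty$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $\phi$ be $h$ or $\psi_{(0,t_0)}$. Both are bounded, integrable, and of uniformly bounded variation in $s$. Hence
\[
|\langle\phi^{b,k},\phi^{b,k'}\rangle|\le\|\phi\|_\infty\|\phi\|_1\,2^{-|k-k'|},\qquad
\|\phi^{b,k}-\phi^{b',k}\|_2^2\le C4^k|b-b'|.
\]
The second bound gives continuity.

Fix $M$, and consider the functions $\sum_{k\le m}\sigma_k\phi^{b,k}$ with $|b|\le M$ and $\sigma\in\{-1,1\}^m$. Their norms are at most $C\sqrt m$. They can be covered by $2^m(1+C4^m/\eta^2)^p$ balls of radius $\eta$. Dudley's entropy bound gives
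\[
E\sup_{|b|\le M}\sum_{k\le m}|W(\phi^{b,k})|\le C\int_0^{C\sqrt m}\{m+\log_+(1/\eta)\}^{1/2}d\eta\le Cm .
\]
By \eqref{eq:zoom}, $N_k(b)\le|W(h^{b,k})|+|W(\psi_{(0,t_0)}^{b,k})|+C2^{-k}$ for $|b|\le M$. Fatou's lemma now shows that $\liminf_mm^{-1}\sup_{|b|\le M}\sum_{k\le m}N_k(b)$ is almost surely finite. Let $M$ run through the integers.
\end{proof}

We now show that $D=0$ forces $N_k(b^\bullet)\to\infty$. Let $b_m$ be the almost surely unique maximizer of $G(\cdot,0)$ on the grid $2^{-m}\mathbb Z^p$, and let $D^{(m)}=\max G-G(b_m,0)$. Then $b_m\to b^\bullet$ and $D^{(m)}\to D$ almost surely. Fix $M\ge1$. For a grid point $b$, define the event
\[
\mathcal E_{b,k}=\{b_m=b,\ D^{(m)}\le2^{-k},\ N_k(b)\le M\}.
\]

Shift the white noise by $h'=2Mh^{b,k}$, so that $G(\theta)$ becomes $G(\theta)+\langle h',\psi_\theta\rangle$. By \eqref{eq:zoom}, the increment $G((b,0)+4^{-k}\theta)-G(b,0)$ changes by $2M2^{-k}\langle h,\psi_\theta\rangle$. On $\mathcal E_{b,k}$, the shifted field has three properties:
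\begin{itemize}
\item Its grid maximizer is still $b$, by Lemma~\ref{lem:h}.
\item Its gap $D^{(m)}$ is at least $(2M-M)2^{-k}\ge2^{-k}$, as we see by taking $\theta=(0,t_0)$.
\item Its gap is at most $C_M2^{-k}$, with $C_M=1+2M\|h\|_1$, because $|\psi_\theta|\le1$.
\end{itemize}
By the Cameron--Martin theorem, the shifted field has the law of $G$ under the measure with density $\exp\{-W(h')-\|h'\|_2^2/2\}$. On $\mathcal E_{b,k}$ this density is at least $c_M=\exp\{-2M^2(1+\|h\|_2^2)\}$. Therefore
\[
c_MP(\mathcal E_{b,k})\le P\{b_m=b,\ 2^{-k}\le D^{(m)}\le C_M2^{-k}\}.
\]

Sum over $b$ and $k$. A number belongs to at most $1+\log_2C_M$ of the intervals $[2^{-k},C_M2^{-k}]$, so
\[
\sum_kP\{D^{(m)}\le2^{-k},\ N_k(b_m)\le M\}\le(1+\log_2C_M)/c_M .
\]
The bound does not depend on $m$. Fatou's lemma gives $\sum_kP\{D=0,\ N_k(b^\bullet)<M\}<\infty$. By the Borel--Cantelli lemma, applied for every integer $M$, $N_k(b^\bullet)\to\infty$ almost surely on $\{D=0\}$. Lemma~\ref{lem:scales} then yields $P(D=0)=0$.

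Thus $t^\circ>0$ almost surely, the limit of $n^{-1/3}|\hat\beta|$ follows, and \eqref{eq:third} gives the strict inequality. It remains to prove attainment. The map $\beta\mapsto\hat V(d_\beta)$ is continuous. Whenever its supremum is not attained, we may therefore choose a rational $1/n$-maximizer with $|\hat\beta|>n$. But $|\hat\beta|=O_p(n^{1/3})$ for every measurable choice, so this event has vanishing probability. \qed

\section{Proof of Theorem~\ref{thm:stable}}

\subsection{Rates}

Since $F$ is bounded, $w\asymp w_0$ and $J\le C+\log w_0$. Since $f(0\mid u)\ge c$, \eqref{eq:tail} gives $P(w_0>y)\le Cy^{1-\alpha}$. Summing over dyadic ranges of $w_0$,
\begin{equation}\label{eq:mom}
E[J^k(w_0\wedge a)]\le Ca^{2-\alpha}(\log a)^k\qquad(a\ge2,\ k=0,1,3).
\end{equation}
The sequence $a_n=nr_n^2$ satisfies
\begin{equation}\label{eq:scal}
\log a_n\sim\ell_n,\qquad a_n^\alpha=nr_n\ell_n,\qquad a_n^{2-\alpha}\ell_n=nr_n^3,\qquad a_n^{1-\alpha}\ell_n=r_n .
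\end{equation}
Thus \eqref{eq:mom} with $k=1$ gives \eqref{eq:M1}. With $k=3$, it bounds the left side of \eqref{eq:M2} by $C(r_n\ell_n)^2nr_n^4=o(nr_n^4)$. All parts of Proposition~\ref{prop:local} apply.

For linear rules, use $k=0$ and the rate $\bar r_n=n^{(1-\alpha)/(2\alpha-1)}$, which satisfies $(n\bar r_n^2)^{2-\alpha}=n\bar r_n^3$. This gives $\hat b_{\rm lin}=O_p(\bar r_n)$ and $R(\dlin)=O_p(\bar r_n^2)$.

\subsection{The limiting maximizer}

Since $\mathcal L(t)/t\to0$ almost surely and $\bar{\mathcal L}$ is upper semicontinuous, $\bar{\mathcal L}(t)-xt^2$ has a maximizer for each $x>0$. Its maximum is convex in $x$, and is not differentiable at any $x$ with two maximizers. Each path therefore has at most countably many such $x$. By Fubini's theorem, for almost every $x$ the maximizer is almost surely unique. By self-similarity this holds for every $x$.

As $t\downarrow0$,
\[
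P\{\mathcal L(t)>qt^2\}=P\{\mathcal L(1)>qt^{2-1/\alpha}\}\to P\{\mathcal L(1)>0\}>0 .
\]
By Blumenthal's zero--one law, $\mathcal L(t)>qt^2$ for arbitrarily small $t$ almost surely. Hence $t^\star>0$. Since $\min_bQ(b,t)=qt^2$, the unique maximizer of $\bar{\mathcal L}(t)-Q(b,t)$ on $\Theta$ is $\theta^\star=t^\star(b^\star,1)$.

\subsection{Convergence of the noise}

Fix $M$, let $\Theta_M=\{\theta\in\Theta:|\theta|\le M\}$, and fix $\eta\in(0,1)$. We split $W_n(\theta)=a_n^{-1}\sum_iH_i\varepsilon_i(d_{r_n\theta}-d^*)(X_i)$ into three parts.

\emph{Observations with $|H|\le\eta a_n$.} This part is centered. By Lemma~\ref{lem:max}, \eqref{eq:band}, \eqref{eq:mom} and \eqref{eq:scal}, the expected supremum of its absolute value over $\Theta_M$ is, for large $n$, at most
\[
Cr_n^{-2}\{r_n(\eta a_n)^{2-\alpha}\ell_n/n\}^{1/2}=C\eta^{1-\alpha/2}.
\]

\emph{Observations with $|H|>\eta a_n$ and $|S|>4Mr_n\ell_n$.} Take absolute values and use the first inequality in \eqref{eq:band}. The expected supremum is at most
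\[
Cr_n^{-1}E[(J+|L|-2\ell_n)_+;\,w_0>c\eta a_n].
\]
For large $n$, $(J+|L|-2\ell_n)_+\le C+|L|+\log_+(w_0/a_n)$. The bound is therefore $O(r_n^{-1}a_n^{1-\alpha})=O(1/\ell_n)$ for fixed $\eta$.

\emph{The remaining observations.} Call their contribution $W_{n,\eta}$, and give them the coordinates
\[
t_i=-\sgn\{g(X_i)\}\,S_i/(r_n\ell_n)\in[-4M,4M],\qquad y_i=|H_i|/a_n>\eta .
\]
For large $n$, each of these units received its less likely treatment. Uniformly on this region, that treatment has probability $\{1+o(1)\}/w_0$ and weight $\{1+o(1)\}w_0$. Also $\sgn g=\sgn g_0$ and $f(s\mid u)=\{1+o(1)\}f(0\mid u)$. For an interval $\mathcal I\subset[-4M,4M]$ and $y\ge\eta$, it follows from \eqref{eq:tail} and \eqref{eq:scal} that
\[
nP(t_i\in\mathcal I,\ y_i>y)\sim nr_n\ell_n|\mathcal I|\int_{w_0>a_ny}\frac{d\nu}{w_0}\to|\mathcal I|\,\kappa\,\frac{\alpha-1}{\alpha}\,y^{-\alpha}.
\]
The points $(t_i,y_i,\varepsilon_i)$ thus converge to a finite Poisson process on $[-4M,4M]\times(\eta,\infty)\times\mathbb R$, with the intensity used to define $\mathcal L$. Pass to a representation in which the points converge almost surely. The limiting times are almost surely distinct and differ from $0$ and $M$.

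For these units $|H_i|=1+e^{|g(X_i)|}$, so $|g(X_i)|/\ell_n\to1$. Let $\chi_i(b,t)\in[0,1]$ be the probability that $d_{r_n(b,t)}$ assigns unit $i$ its observed treatment. Whichever treatment that is, the unit contributes
\[
y_i\varepsilon_i\,[\chi_i(b,t)-I\{t_i>0\}]
\]
to $W_{n,\eta}$. By \eqref{eq:mix}, apart from ties,
\[
\chi_i(b,t)=P_L\{t_i-t|g(X_i)|/\ell_n+(2A_i-1)(b^\top Z_i+tL)/\ell_n>0\}.
\]
Since $Z$ is bounded, $\chi_i(b,t)-I\{t<t_i\}\to0$ uniformly on $\Theta_M$ outside any neighborhood of $t=t_i$.

Consequently $W_{n,\eta}(b,t)\to\mathcal L_\eta(t)$ uniformly away from the jump times. Near a jump, because $\chi_i\in[0,1]$, its values lie between the two one-sided limits of $\mathcal L_\eta$, up to $o(1)$. Hence, simultaneously for all continuous $\varphi$,
\[
\sup_{\Theta_M}(W_{n,\eta}+\varphi)\to\sup_{\Theta_M}(\mathcal L_\eta+\varphi).
\]
Let $\eta\downarrow0$ and use the bounds on the first two parts. We conclude that
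\begin{equation}\label{eq:sup}
\sup_{\Theta_M}(W_n+\varphi)\rightsquigarrow\sup_{\Theta_M}(\bar{\mathcal L}+\varphi),
\end{equation}
jointly for any finite collection of continuous functions $\varphi$.

\subsection{Convergence of the learner}

Let $\varphi$ be bounded and continuous on $\Theta$. Put $\Phi_n(x)=\sup_{\Theta_M}(W_n-Q+x\varphi)$, and define $\Phi$ likewise with $\bar{\mathcal L}$ in place of $W_n$. For $x>0$, on the event $|\hat\theta|\le Mr_n$, Proposition~\ref{prop:local}(iii) gives
\[
\varphi(\hat\theta/r_n)\le\{\Phi_n(x)-\Phi_n(0)\}/x+o_p(1).
\]
The quotient is bounded by $\|\varphi\|_\infty$. By \eqref{eq:sup},
\[
\limsup_nE\varphi(\hat\theta/r_n)\le E\frac{\Phi(x)-\Phi(0)}{x}+2\|\varphi\|_\infty\limsup_nP(|\hat\theta|>Mr_n).
\]
As $x\downarrow0$, the quotient tends to $\varphi(\theta^\star)$ on $\{|\theta^\star|<M\}$, by compactness, upper semicontinuity and uniqueness of the maximizer. Let $M\to\infty$, using $\hat\theta=O_p(r_n)$, and repeat the argument with $-\varphi$. This proves $\hat\theta/r_n\rightsquigarrow\theta^\star$. Proposition~\ref{prop:regret}(i) gives the regret limit. Since $t^\star>0$, we have $r_n^2/R(\dips)=O_p(1)$, and part (ii) follows.

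For part (iii), it suffices to consider subsequences along which $\Lambda_nr_n$ is bounded or tends to infinity. In the first case, Proposition~\ref{prop:regret}(iii) bounds the regret below by $cr_n^2$. In the second, the unrestricted learner has $|\hat\beta|=O_p(1/r_n)$, so it lies in the ball with probability tending to one. The maximizer over the ball is then an unrestricted $1/n$-maximizer, and part (i) applies to it. \qed

\section{Proof of Theorem~\ref{thm:slow}}

\emph{Construction.} Let $S$, $U$ and $\varepsilon$ be independent, with $P(U=j)\propto1/j!$ for $j\ge1$ and $\varepsilon=\pm4$ with equal probabilities. Set $Y(a)=aS+\varepsilon$. Define
\[
\mathcal C_j=\{S>1/2,\ U=j\},\qquad m_j=P(\mathcal C_j),\qquad \mathcal C_{\ge j}=\bigcup_{i\ge j}\mathcal C_i,
\]
so that $P(\mathcal C_{\ge j})\sim m_j$. Draw $A$ independently of $\varepsilon$ given $X$, with $\pi=1/2$ on $\{S\le1/2\}$ and $\pi=\pi_j=1/(n_jm_j)$ on $\mathcal C_j$.

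Put $\pi_0=1/2$ and $k_j=\frac12\log(1/\pi_j)$. Choose the integers $n_j$ recursively, so large that $\pi_j<\pi_{j-1}$ and
\begin{equation}\label{eq:lac}
|c_{n_j}|+\frac{n_j^{-1/2}+\pi_j^{1/4}}{\pi_{j-1}}+k_j^{-2}\le\frac{m_j}{j}.
\end{equation}
Assumption~\ref{as:reg} holds except for part (iii), and $w=4$ near the boundary. Propositions~\ref{prop:regret} and~\ref{prop:local} give $R(\dlin)=O_p(n^{-2/3})$ and $R(\dips)=o_p(1)$.

\emph{One influential observation.} Take $n=n_j$ and let $\mathcal N=\{A=1,\ X\in\mathcal C_{\ge j}\}$. The number of treated observations in $\mathcal C_j$ is binomial with mean one. The expected number in later cells is at most $\sum_{i>j}m_i/m_j\to0$.

Let $\mathcal E_j$ be the event that exactly one observation lies in $\mathcal N$, and that it has $U=j$, $S\in[5/8,7/8]$ and $\varepsilon=-4$. Then $P(\mathcal E_j)\to1/(4e)$. Write $X^\dagger=(S^\dagger,j)$ for its covariates.

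Separate the score difference as $\xi_d-\xi_{d^*}=\xi_d'+\xi_d''$, where
\[
\xi_d''=I_{\mathcal N}\,H\{\varepsilon(d-d^*)+\tau d(1-d)\}.
\]
As in Lemma~\ref{lem:score}, $\xi_d'$ is a mixture of the $\Delta_{d,l}$, now with coefficients bounded by $C/\pi_{j-1}$. By \eqref{eq:vc} and \eqref{eq:lac}, $\sup_d|(P_n-P)\xi_d'|=o_p(m_j)$. Since $E[H(1-A)\mid X]=-1$,
\[
E\xi_d'=-R(d)-E[\tau d(1-d);\mathcal C_{\ge j}]\le0 .
\]
On $\mathcal E_j$, the exceptional observation has $H/n=m_j$, so
\[
4m_j\{1-d(X^\dagger)\}\le P_n\xi_d''\le5m_j\{1-d(X^\dagger)\}.
\]

\emph{A policy that exploits it.} Consider $d'=\expit(g+k_jS)$. On $\mathcal C_{\ge j}$ we have $d'\le2\pi_j^{1/2}$. On the earlier cells we have $1-d'\le\pi_j^{1/4}/\pi_{j-1}$. The regret incurred on $\{S\le1/2\}$ is at most $\int|s|e^{-k_j|s|}ds=2k_j^{-2}$. By \eqref{eq:lac}, $E\xi'_{d'}\ge-\{1+o(1)\}m_j$.

On $\mathcal E_j$, comparing the learner with $d'$ gives
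\[
\{3-o_p(1)\}m_j\le\hat V(\dips)-\hat V(d^*)\le5m_j\{1-\dips(X^\dagger)\}+o_p(m_j).
\]
Hence $\dips(X^\dagger)\le1/2$ on $\mathcal E_j$, apart from an event of vanishing probability.

On $\mathcal C_j$ every IPS policy is monotone in $s$. Thus $\dips\le1/2$ on the part of $\mathcal C_j$ with $S\le5/8$, or on the part with $S\ge7/8$. Each part has probability $m_j/4$, and on it $\tau\ge1/2$ and $d^*=1$. Therefore $R(\dips)\ge m_j/16$, which exceeds $c_{n_j}$ for $j>16$. \qed

\end{document}
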